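# WHEN IS THE PROXIMAL POINT ALGORITHM OPTIMAL? LOWER AND UPPER BOUNDS FOR DETERMINISTIC RESOLVENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be maximal monotone with a zero $z^*$, and suppose that $\|z-z^*\|\le a\|v\|$ whenever $v\in T(z)$. Rockafellar showed that a proximal step with parameter $c$ reduces the error by the factor $a/\sqrt{a^2+c^2}$. We ask how far this estimate can be improved by an arbitrary deterministic method using the same number of resolvent evaluations. In Hilbert spaces of dimension at least five, and for prescribed parameters $c_k$ bounded away from zero, we prove that the estimate is minimax optimal up to a constant factor if and only if $\sum c_k^{-2}<\infty$. For a constant parameter and $t=a/c\le 1/20$, the best linear factor in these spaces lies between $t-57t^3$ and $t-2t^3+O(t^5)$. This lower bound requires nonlinear operators: for affine operators in infinite dimension we compute the best factor exactly, and it is at most $0.77t$. We also give an inertial method that improves on Rockafellar's factor for every $t$. In infinite dimension, its convergence exponent is within a factor $1.29$ of the best possible as $t\to\infty$.

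**Keywords.** Inertial step; Linear convergence; Lower bound; Maximal monotone operator; Proximal point algorithm.

## 1. Introduction

Let $H$ be a real Hilbert space and let $T:H\to2^H$ be maximal monotone. We study the problem

$$\text{find } z\in H \text{ such that } 0\in T(z), \tag{1.1}$$

when $T$ is accessible through its resolvents $J_{cT}=(I+cT)^{-1}$. The proximal point algorithm (PPA) is the iteration $z^{k+1}=J_{c_kT}(z^k)$. If $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$, then Rockafellar's estimate [1]

$$\|z^{k+1}-z^*\|\le \frac{a}{\sqrt{a^2+c_k^2}}\,\|z^k-z^*\| \tag{1.2}$$

holds near the solution $z^*$.

Several modifications of the PPA have been analysed under this hypothesis. Tao and Yuan [2] added a relaxation parameter $\gamma\in(0,2)$, and Gu and Yang [3] found the exact factor for each $\gamma$. None of these factors is smaller than the one in (1.2). Shehu and Ezeora [4] combined relaxation with the alternating inertial steps of [5, 6]. They obtained R-linear convergence with factor $\tau^{1/4}$ per evaluation, where

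$$\tau=1-\min\{\gamma,2\gamma-\gamma^2\}\frac{c^2}{a^2+c^2}.$$

This does not improve on (1.2) either. The sharpness examples in [2, 3] are linear operators on the line or the plane. They concern one iteration, and do not limit what other uses of inertia, memory or adaptivity could achieve.

Bounds for general methods are known under other hypotheses. Park and Ryu [7] determined the exact complexity for monotone and for strongly monotone operators, using affine worst cases. Jia, Shehu and Yao [8] recently identified an extremal spectral measure for the sublinear rate. Under Rockafellar's hypothesis, restarting Kim's accelerated PPA [9] gives a factor of about $\exp(-c/(ea))$ when $a/c$ is large. The strongly monotone instances of [7] give the lower bound $a/(a+2c)$. For large $c$, this leaves a gap of a factor two *at every step*.

In this paper we consider all deterministic methods, on the class of operators for which the Lipschitz inequality at $0$ holds globally. We prove:

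- a lower bound, valid when $\dim H\ge5$, which agrees with (1.2) up to terms of third order in $a/c_k$ (Theorem 3.1);
- that, when $\dim H\ge5$ and $\inf c_k>0$, the PPA is optimal up to a constant factor exactly when $\sum c_k^{-2}<\infty$ (Theorem 3.2);
- that, for constant $c$, an explicit inertial method beats (1.2) for every $a/c$, and raises the constant $1/e$ of restarting to $3/5$ (Theorem 3.3);
- the exact optimal factor for affine operators when $\dim H=\infty$ (Theorem 3.4). It shows that $3/5$ cannot be raised beyond $4/(3\sqrt3)$, and that affine examples cannot give Theorem 3.1.

The lower bounds use the resisting oracle principle of Nemirovski and Yudin [10]. The main new ingredient is an operator whose inverse rotates in a different plane on each of a sequence of spherical shells.

## 2. Preliminaries

Fix $a>0$. We write $\mathcal M_a$ for the class of maximal monotone operators $T$ on $H$ that have a zero $z^*$ with

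$$\|z-z^*\|\le a\|v\|\quad\text{whenever } v\in T(z). \tag{2.1}$$

The hypothesis in [1, 2, 3, 4] requires (2.1) only for small $\|v\|$. Lower bounds for $\mathcal M_a$ therefore hold under that hypothesis too.

Fix positive parameters $c_0,c_1,\dots$. A *method* receives a point $z^0$. For $k=0,1,\dots$, it selects $w^k\in H$, obtains $y^k=J_{c_kT}(w^k)$, and forms an approximation $z^{k+1}$. Here $w^k$ and $z^k$ are arbitrary deterministic functions of $z^0,y^0,\dots,y^{k-1}$. These functions may depend on $a$ and $\{c_k\}$, and no span condition is imposed. The minimax error is

$$\varepsilon_N=\inf_{\text{methods}}\ \sup_{T\in\mathcal M_a,\ z^0\ne z^*}\frac{\|z^N-z^*\|}{\|z^0-z^*\|}.$$

We use the notation

$$t_k=\frac a{c_k},\qquad s_k=\frac{a^2}{a^2+c_k^2},\qquad R_N=\prod_{k=0}^{N-1}\sqrt{s_k}.$$

**Lemma 2.1.** *Let $T\in\mathcal M_a$ with $z^*=0$. Let $y=J_{c_kT}(w)$ and $h=t_k(w-y)$. Then $\langle y,h\rangle\ge0$, $\|y\|\le\|h\|$, and*

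$$(1-\beta)\|y\|^2+\beta\|h\|^2\le s_k\|w\|^2\qquad\text{for }0\le\beta\le1-s_k .$$

*Proof.* The first two claims follow from $h/a\in T(y)$. Expanding $w=y+h/t_k$ gives the last claim for $\beta=1-s_k$, and its left side is nondecreasing in $\beta$. □

The case $\beta=0$ is (1.2), so $\varepsilon_N\le R_N$. The following known results are needed only for Theorem 3.4.

**Lemma 2.2.** (i) (see [11]) *Let $D\subset\mathbb C$ be the closure of a bounded Jordan domain with $1\notin D$. Let $\Phi$ map its exterior conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. Then*

$$\lim_{N\to\infty}\Big(\min_{\deg P\le N,\ P(1)=1}\ \max_D|P|\Big)^{1/N}=\frac1{|\Phi(1)|}.$$

(ii) (see [12]) *Let $A$ be a bounded operator on a complex Hilbert space whose numerical range lies in a compact convex set $\Omega$. Then $\|f(A)\|\le(1+\sqrt2)\max_\Omega|f|$ for every rational function $f$ without poles in $\Omega$.*

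## 3. Main Results

### 3.1. A lower bound for all methods

In this subsection $\dim H\ge5$. Replacing $T$ by $aT$ and $c_k$ by $c_k/a$, we may assume $a=1$. Put

$$\theta_k=\min\{t_k,\tfrac1{20}\},\qquad \sigma_k=\max\{\theta_{k+1},\theta_{k+2}\},$$

and define lengths by

$$d_0=1,\qquad \ell_k=\frac{\theta_kd_k}{1+8\theta_k\sigma_k},\qquad d_{k+1}=(1-49\sigma_k^2)\ell_k .$$

They satisfy

$$d_{k+1}\le\ell_k\le\theta_kd_k\le d_k/20,\qquad d_{k+2}\le\ell_{k+1}\le\sigma_k\ell_k,\qquad d_{k+3}\le\sigma_k^2\ell_k. \tag{3.1}$$

Call unit vectors $p_k,q_k$ $(k\ge0)$ *admissible* if each $q_k$ is orthogonal to $p_{k-1}$, $p_{k-2}$ and $q_{k-1}$, ignoring negative indices. Given such vectors and a point $z^0$, set

$$b_{-1}=z^0,\qquad b_k=b_{k-1}-d_kq_k,\qquad z^*=\lim_{k\to\infty} b_k .$$

By (3.1),

$$\|b_k-z^*\|\le\tfrac{20}{19}d_{k+1}\qquad(k\ge-1). \tag{3.2}$$

Let $K_ku=\langle u,p_k\rangle q_{k+1}-\langle u,q_{k+1}\rangle p_k$. This operator is skew, has norm one, and maps $p_k$ to $q_{k+1}$.

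For each $k$, write $\sigma=\sigma_k$ and define continuous nonnegative functions $\lambda,\nu,\mu$ on $(0,7]$ as follows.

| Range | $\lambda(r)$ | $\nu(r)$ | $\mu(r)^2$ |
|---|---|---|---|
| (I) $r\le7\sigma$ | $0$ | $0$ | $(3r/7)^2$ |
| (II) $7\sigma\le r\le1$ | $0$ | $r-49\sigma^2/r$ | $58\sigma^2-49^2\sigma^4/r^2$ |
| (III) $r=1+6x$, $0\le x\le1$ | $x\,\nu(1)$ | $(1-x)\nu(1)$ | $(1-x)\mu(1)^2+9x$ |

Note that $\ell_k\nu(1)=d_{k+1}$ and $\mu(1)^2\le58\sigma^2<1/6$.

We now define $U:H\to H$. Set $U(0)=z^*$, and $U(v)=b_0+\frac37v$ for $\|v\|\ge7\ell_0$. On the shell $7\ell_{k+1}\le\|v\|\le7\ell_k$, write $v=r\ell_ku$ with $\|u\|=1$ and set

$$U(v)=b_{k+1}+\ell_k\big(\lambda(r)q_{k+1}+\mu(r)u+\nu(r)K_ku\big). \tag{3.3}$$

Adjacent formulas agree, because both give

$$U(v)=b_k+\tfrac37v\qquad\text{when }\|v\|=7\ell_k. \tag{3.4}$$

Since $\lambda+\nu$ is constant in range (III), we also have

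$$U(r\ell_kp_k)=b_k+\ell_k\mu(r)p_k\qquad(1\le r\le7). \tag{3.5}$$

Thus the values of $U$ on this segment reveal nothing about the next direction $q_{k+1}$.

**Lemma 3.1.** *For all admissible vectors, $T=U^{-1}$ belongs to $\mathcal M_1$ and its zero is $z^*$. Moreover,*

$$\|U(v)-b_k\|\le3\ell_k\qquad\text{when }\|v\|\le7\ell_k. \tag{3.6}$$

*Proof.* We first show that $\|U(v)-z^*\|\le\|v\|$. In the outer region and in range (I), we have $U(v)=b_j+\frac37v$ for some $j$ with $\|v\|\ge7\ell_j$. The inequality then follows from $\|b_j-z^*\|\le2\ell_j$.

In ranges (II) and (III), write $(U(v)-z^*)/\ell_k=F+e+e'$, where

$$F=\lambda q_{k+1}+\mu u+\nu K_ku,\qquad e=\frac{d_{k+2}}{\ell_k}q_{k+2},\qquad e'=\frac{b_{k+2}-z^*}{\ell_k}.$$

By (3.1) and (3.2), $\|e\|\le\sigma$ and $\|e'\|\le\frac{20}{19}\sigma^2$. The vector $e$ is orthogonal to $q_{k+1}$ and to $K_ku$, and $u\perp K_ku$. Hence

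$$\begin{aligned}\|F+e\|^2&\le(\lambda+\nu)^2+\mu^2+2\lambda\mu+2\sigma\mu+\sigma^2\\&\le(\lambda+\nu)^2+\tfrac54\mu^2+12\lambda^2+7\sigma^2,\end{aligned} \tag{3.7}$$

where we used $2\lambda\mu\le\mu^2/12+12\lambda^2$ and $2\sigma\mu\le\mu^2/6+6\sigma^2$.

In range (II), $\mu^2+\nu^2=r^2-40\sigma^2$ and $\mu^2\le58\sigma^2$. So the last expression in (3.7) is at most $r^2-18\sigma^2$. In range (III), it exceeds its value at $r=1$ by at most $\frac{45}4x+12x^2\le r^2-1$, so the same bound holds. Since $r\le7$,

$$\|F+e+e'\|\le r-\frac{9\sigma^2}{r}+\frac{20}{19}\sigma^2\le r.$$

This proves the inequality. In particular, $U$ is continuous at $0$, and hence everywhere.

Next we prove monotonicity. Consider a point in the interior of one of the three ranges, and let $h=h_1u+h_2$ with $h_2\perp u$. Differentiating (3.3) gives

$$DU(v)h=h_1(\lambda'q_{k+1}+\mu'u+\nu'K_ku)+\frac{\mu h_2+\nu K_kh_2}{r}.$$

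Since $K_k$ is skew and $\lambda'\ge0$,

$$\langle DU(v)h,h\rangle\ge(\mu'-\lambda')h_1^2-\Big(\lambda'+\Big|\nu'-\frac\nu r\Big|\Big)|h_1|\|h_2\|+\frac\mu r\|h_2\|^2 .$$

As $\mu>0$, the right side is nonnegative provided that

$$2(\mu^2)'-4\mu\lambda'\ge r\Big(\lambda'+\Big|\nu'-\frac\nu r\Big|\Big)^2. \tag{3.8}$$

This is clear in range (I). In range (II), both sides equal $98^2\sigma^4/r^3$.

In range (III), the right side of (3.8) is at most $(r+7)^2/(36r)$. This function is convex, with values $16/9$ at $r=1$ and $7/9$ at $r=7$. Since $4\mu\lambda'\le\frac23\mu\le1+\mu^2/9$, the left side is at least $2-\mu(1)^2/3-\mu(r)^2/9$. This function is affine in $r$, and exceeds $1.9$ at $r=1$ and $0.9$ at $r=7$. Thus (3.8) holds.

A segment that avoids $0$ meets the separating spheres in finitely many points. Integrating along it gives $\langle U(v)-U(v'),v-v'\rangle\ge0$, and continuity extends this to all pairs. A continuous monotone map defined on all of $H$ is maximal monotone, and so is its inverse. Therefore $T\in\mathcal M_1$.

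Finally, (3.6) holds on the sphere by (3.4). Let $\|v\|<7\ell_k$ and $m=U(v)-b_k\ne0$. Choose $\xi>0$ so that $v'=v+\xi m$ has norm $7\ell_k$. Monotonicity and (3.4) give $\langle\frac37v'-m,m\rangle\ge0$, so $\|m\|\le3\ell_k$. □

**Theorem 3.1.** *Let $\dim H\ge5$, $a>0$ and $c_k>0$. For every method and every $z^0$, there is $T\in\mathcal M_a$ with $z^*\neq z^0$ such that, for all $N\ge0$,*

$$\|z^N-z^*\|\ge\frac9{10}\,\|z^0-z^*\|\prod_{k=0}^{N-1}\theta_k\,\frac{1-49\sigma_k^2}{1+8\theta_k\sigma_k}. \tag{3.9}$$

*Proof.* Take $a=1$. We choose admissible vectors by induction. Suppose that $p_j,q_j$ have been chosen for $j<k$, and that $y^0,\dots,y^{k-1}$ are the same for every admissible continuation. Then $z^k$ and $w^k$ are determined.

The orthogonal complement of $p_{k-1},p_{k-2},q_{k-1}$ has dimension at least two. It therefore contains a unit vector $q_k$ with

$$\langle q_k,z^k-b_{k-1}\rangle=0,\qquad\langle q_k,w^k-b_{k-1}\rangle\ge0 .$$

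For this choice,

$$\|z^k-b_k\|\ge d_k,\qquad\|w^k-b_k\|\ge d_k. \tag{3.10}$$

Set $p_k=(w^k-b_k)/\|w^k-b_k\|$. For any admissible continuation we have $y^k=w^k-c_kv$, where $v$ is the unique solution of

$$U(v)+c_kv=w^k. \tag{3.11}$$

We claim that $v$ does not depend on the continuation.

Suppose first that $\|w^k-b_k\|\le(3+7c_k)\ell_k$. The continuous function $r\mapsto\ell_k(\mu(r)+c_kr)$ equals $(3+7c_k)\ell_k$ at $r=7$. At $r=1$ it is at most $\ell_k(8\sigma_k+1/\theta_k)=d_k$. By (3.10), it equals $\|w^k-b_k\|$ at some $r\in[1,7]$. By (3.5), $v=r\ell_kp_k$ solves (3.11) for every continuation.

Suppose next that $\|w^k-b_k\|>(3+7c_k)\ell_k$. By (3.6), the solution for any one continuation satisfies $\|v\|>7\ell_k$. In that region $U$ involves only vectors already chosen, so the same $v$ solves (3.11) for every continuation.

This completes the induction. For the resulting operator, (3.1), (3.2) and (3.10) give

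$$\|z^N-z^*\|\ge d_N-\tfrac{20}{19}d_{N+1}\ge\tfrac{18}{19}d_N,\qquad\|z^0-z^*\|\le\tfrac{20}{19}.$$

Since $d_N$ is the product in (3.9), the theorem follows. □

**Remark 3.1.**
- One operator serves for all $N$, and the dimension does not grow with $N$. So (3.9) also bounds the asymptotic rate.
- The theorem covers the algorithm of [4] with any parameters. It also covers deterministic Anderson, quasi-Newton and cutting-plane schemes built on resolvent values.
- The same proof applies if the method may choose its $k$th proximal parameter adaptively in $(0,c_k]$.

### 3.2. A criterion for optimality of the PPA

The terms of second order in (3.9) cannot be removed. To show this, we take an inertial step before every second evaluation, as in [4], and add a small correction afterwards.

**Lemma 3.2.** *Let $T\in\mathcal M_a$, $k\ge1$ and $0<\delta\le\frac14\min\{1-s_{k-1},1-s_k\}$. Put $\alpha=\delta t_k$ and $\epsilon=\frac12\alpha s_k(1-\alpha t_k)$. Given $z\in H$, define*

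$$y=J_{c_{k-1}T}(z),\quad h=t_{k-1}(z-y),\quad y'=J_{c_kT}(y-\alpha h),\quad z^+=y'+\epsilon h .$$

*Then $\|z^+-z^*\|^2\le s_{k-1}s_k\big(1-\frac12\delta s_k\big)\|z-z^*\|^2$.*

*Proof.* Assume $z^*=0$, and write $t=t_k$ and $s=s_k$. Note that $\alpha t=\delta t^2\le s/4$. Let $h'=t(y-\alpha h-y')$. Monotonicity gives $\langle h-h',y-y'\rangle\ge0$. Since $y-y'=\alpha h+h'/t$, this can be written as

$$(1-\alpha t)\langle h,y-y'\rangle\ge\frac{\|h'\|^2}{t}-\alpha^2t\|h\|^2 .$$

Expanding $\|z^+\|^2$ and using $\|h'\|\ge\|y'\|$, we obtain

$$\|z^+\|^2\le(1-\delta s)\|y'\|^2+2\epsilon\langle y,h\rangle+(\epsilon^2+\alpha^3st)\|h\|^2 .$$

Now substitute $\|y'\|^2\le s\|y-\alpha h\|^2$, which holds by Lemma 2.1. The coefficient of $\langle y,h\rangle\ge0$ becomes $2\epsilon-2\alpha s(1-\delta s)\le0$. The coefficient of $\|h\|^2$ is at most $2s\alpha^2\le\delta s^2/2$. Hence

$$\|z^+\|^2\le s\Big[(1-\delta s)\|y\|^2+\tfrac12\delta s\|h\|^2\Big].$$

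Apply Lemma 2.1 to the first evaluation, with $\beta=\delta s/(2-\delta s)\le1-s_{k-1}$. □

**Theorem 3.2.** *Let $\dim H\ge5$ and $\inf_kc_k>0$, and put $\delta=\frac14\inf_k(1-s_k)>0$. Then, for all $N\ge1$,*

$$\frac12\exp\Big(-200\sum_{k=0}^{N-1}s_k\Big)\le\frac{\varepsilon_N}{R_N}\le\exp\Big(-\frac\delta8\sum_{k=1}^{N-1}s_k\Big). \tag{3.12}$$

*Consequently, $\inf_N\varepsilon_N/R_N>0$ if $\sum c_k^{-2}<\infty$, and $\varepsilon_N/R_N\to0$ otherwise.*

*Proof.* Either the odd or the even indices carry at least half of $\sum_{k=1}^{N-1}s_k$. Use Lemma 3.2 on the disjoint pairs $(k-1,k)$ with $k$ of that parity, and use ordinary proximal steps elsewhere. Each pair gains a factor of at most $e^{-\delta s_k/4}$ over (1.2). This proves the upper bound.

For the lower bound, $\sigma_k\le1/20$ gives $1-49\sigma_k^2\ge e^{-53\sigma_k^2}$. We also have

$$1+8\theta_k\sigma_k\le e^{4\theta_k^2+4\sigma_k^2},\qquad\sum_{k<N}\sigma_k^2\le2\sum_{k<N}\theta_k^2+\frac3{400}.$$

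Since $0.9\,e^{-171/400}>1/2$, Theorem 3.1 yields

$$\varepsilon_N\ge\frac12\prod_{k<N}\theta_ke^{-118\theta_k^2}.$$

It remains to observe that $\theta_k^2\le\frac{401}{400}s_k$ and $\theta_k\ge\sqrt{s_k}\,e^{-80s_k}$. The latter is clear if $\theta_k=t_k$. If $\theta_k=1/20$, it follows from $\ln x\le x^2/5$ with $x=20\sqrt{s_k}$.

Finally, $\sum s_k$ converges if and only if $\sum c_k^{-2}$ does. □

### 3.3. Linear convergence factors

From now on $c_k\equiv c$ and $t=a/c$, which is the setting of [4]. Restarting shows that $\varepsilon_{M+N}\le\varepsilon_M\varepsilon_N$. Hence the optimal factor

$$\rho(t)=\lim_{N\to\infty}\varepsilon_N^{1/N}$$

exists. We first bound it from above.

**Theorem 3.3.** *Let $T\in\mathcal M_a$. Choose $q\in(0,1)$ with $tq<1$, and put*

$$\beta=\frac{1-q}{1+q},\qquad\eta=\frac{\beta^2+t^2q^2}{1+\beta^2t^2q^2}\in(\beta^2,1).$$

*Let $y^k=J_{cT}(z^k)$, $z^1=y^0$, and*

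$$z^{k+1}=y^k+(\eta-\beta)(z^k-y^k)+\eta\beta\,(y^k-2y^{k-1}+z^{k-1}),\qquad k\ge1. \tag{3.13}$$

*Then, for all $k\ge0$,*

$$\|z^k-z^*\|\le\frac3{\sqrt\eta-\beta}\,\eta^{k/2}\|z^0-z^*\|.$$

*Proof.* Assume $z^*=0$. Put $g^k=z^k-y^k$ and

$$A=\frac{1+\eta\beta}{1+\beta},\qquad B=\frac{\beta-\eta}{1-\beta}.$$

Direct calculation, using $\eta-\beta^2=t^2q^2(1-\eta\beta^2)$, gives

$$\begin{aligned}A^2-\eta&=\frac{(1-\eta)(1-\eta\beta^2)}{(1+\beta)^2},&\eta-B^2&=\frac{(1-\eta)(\eta-\beta^2)}{(1-\beta)^2}=t^2(A^2-\eta),\\ \eta+AB&=\frac{\beta(1-\eta^2)}{1-\beta^2},&A+B&=\frac{(1-\eta)(1+\beta^2)}{1-\beta^2}.\end{aligned} \tag{3.14}$$

In particular $|B|<1$, and clearly $0<A<1$. By (2.1) and monotonicity, the following quantities are nonnegative:

$$E_k=(\eta-B^2)\|g^k\|^2-(A^2-\eta)\|y^k\|^2,$$

$$S_k=\langle y^k,g^k\rangle,\qquad M_k=\langle y^k-y^{k-1},g^k-g^{k-1}\rangle.$$

Define $u^k=z^{k+1}-\beta(Ay^k+Bg^k)$. For $k\ge1$, this definition and (3.13) give

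$$u^{k-1}=y^k+g^k-\beta(Ay^{k-1}+Bg^{k-1}),\qquad u^k=Ay^k-Bg^k-\eta\beta(y^{k-1}-g^{k-1}).$$

Expanding both squares, we find

$$\begin{aligned}\eta\|u^{k-1}\|^2-\|u^k\|^2={}&E_k-\eta\beta^2E_{k-1}+2(\eta+AB)(S_k+\eta\beta^2S_{k-1})\\&+2\eta\beta(A+B)(M_k-S_k-S_{k-1}).\end{aligned}$$

By (3.14), the total coefficients of $S_k$ and $S_{k-1}$ are $\kappa$ and $-\eta\kappa$, where

$$\kappa=\frac{2\beta(1-\eta)(1-\eta\beta^2)}{1-\beta^2}\in(0,2).$$

Therefore $V_k=\|u^k\|^2+\beta^2E_k+\kappa S_k$ satisfies

$$\eta V_{k-1}-V_k=(1-\beta^2)E_k+2\eta\beta(A+B)M_k\ge0 .$$

Since $S_k\ge0$ and $|A|,|B|\le1$, we have $\|Ay^k+Bg^k\|\le\|z^k\|$. Thus $\|u^0\|\le2\|z^0\|$. Also $E_0\le\|z^0\|^2$ and $2S_0\le\|z^0\|^2$, so $V_0\le6\|z^0\|^2$. Consequently,

$$\|z^{k+1}\|\le\|u^k\|+\beta\|z^k\|\le3\eta^{k/2}\|z^0\|+\beta\|z^k\|,$$

and the claim follows by induction. □

**Remark 3.2.**
- The last term of (3.13) is the inertia-with-correction term of Kim [9]. Here it has a constant coefficient and is combined with relaxation. The coefficients come from a multiplier argument in the spirit of [13].
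- If (2.1) holds only for small $\|v\|$, the theorem remains valid for $z^0$ close enough to $z^*$. Indeed, the induction then keeps every $g^k/c$ in the range where (2.1) applies.

Let $\rho_{\rm aff}(t)$ be defined like $\rho(t)$, but for the subclass of operators with $T^{-1}(v)=z^*+Lv$, where $L$ is linear and monotone and $\|L\|\le a$. We compute it by the classical conformal mapping approach; see [11], and [14] for its use in games.

**Theorem 3.4.** *If $\dim H=\infty$ and $\phi=\arctan t$, then*

$$\rho_{\rm aff}(t)=\frac{\sin(2\phi/3)}{\sin((\pi+2\phi)/3)}. \tag{3.15}$$

*Proof.* Let $\Omega=\{\omega\in\mathbb C:|\omega|\le t,\ \operatorname{Re}\omega\ge0\}$. Let $D$ be its image under $\zeta=\omega/(1+\omega)$, and let $\Phi$ be as in Lemma 2.2. The function

$$\omega\mapsto\Big(i\,\frac{\omega-it}{\omega+it}\Big)^{2/3},$$

with the argument taken in $(0,3\pi/2)$, maps the exterior of $\Omega$ onto the upper half-plane. The points $\zeta=1$ and $\zeta=\infty$ correspond to $\omega=\infty$ and $\omega=-1$. Their images are $\psi_1=e^{i\pi/3}$ and $\psi_2=e^{i(\pi+4\phi)/3}$. Hence $1/|\Phi(1)|=|\psi_1-\psi_2|/|\psi_1-\overline{\psi_2}|$, which is the right side of (3.15).

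For the upper bound, note that the complexification of $A=L/c$ has numerical range in $\Omega$, and

$$J_{cT}(w)-z^*=A(I+A)^{-1}(w-z^*).$$

Let $P$ be a real polynomial with $\deg P\le N$ and $P(1)=1$. An affine combination of $z^0$ and the first $N$ PPA iterates has error $P(A(I+A)^{-1})(z^0-z^*)$. Since $D$ is symmetric about the real axis, real polynomials attain the minimum in Lemma 2.2(i). The two parts of that lemma give $\rho_{\rm aff}\le1/|\Phi(1)|$.

For the lower bound, let $m$ be the harmonic measure of the exterior of $D$ at the point $1$. If $\deg P\le N$ and $P(1)=1$, then $|P/\Phi^N|^2$ is subharmonic in the exterior, including at $\infty$. Thus

$$\|P\|_{L^2(m)}\ge|\Phi(1)|^{-N}. \tag{3.16}$$

Regard the complex space $L^2(m)$ as a real Hilbert space. Multiplication by $\zeta/(1-\zeta)$ is a monotone operator $A$ on it, with $\|A\|\le t$. Let $F_k$ be the real span of $(1-\zeta)\zeta^j$ for $0\le j<k$. Choose orthonormal $f_0,f_1,\dots$ such that $f_0,\dots,f_{k-1}$ span $F_k$.

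For a linear isometry $Q:L^2(m)\to H$, take $z^0=0$, $z^*=Q1$ and $L=cQAQ^*$. Then

$$J_{cT}(w)=Q\big(1-\zeta+\zeta\,Q^*w\big). \tag{3.17}$$

Given a method and $N$, we construct $Q$ in stages. When $w^k$ is selected, for $k<N$, choose a unit vector $Qf_k$ orthogonal to $Qf_0,\dots,Qf_{k-1}$ and to $w^0,\dots,w^k$. At the end, map $F_N^\perp$ isometrically into the orthogonal complement of all the chosen vectors, all the queries and $z^N$.

Then $Q^*w^k=\sum_{j<k}\langle w^k,Qf_j\rangle f_j\in F_k$. So the answer (3.17) depends only on $Qf_0,\dots,Qf_k$, and the construction is consistent. Moreover $Q^*z^N\in F_N$, so $P=1-Q^*z^N$ has degree at most $N$ and $P(1)=1$. By (3.16),

$$\|z^N-z^*\|\ge\|P\|_{L^2(m)}\ge|\Phi(1)|^{-N}\|z^0-z^*\|. \qquad\square$$

**Corollary 3.1.**

(i) *For every $t>0$, $\rho(t)<t/\sqrt{1+t^2}$. As $t\to0$, $\rho(t)\le t-2t^3+O(t^5)$.*

(ii) *If $\dim H\ge5$ and $t\le1/20$, then $\rho(t)\ge t-57t^3\ge0.85\,t$, whereas $\rho_{\rm aff}(t)\le0.77\,t$.*

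(iii) *If $\dim H=\infty$, then*

$$\frac35\le\liminf_{t\to\infty}t\ln\frac1{\rho(t)}\le\limsup_{t\to\infty}t\ln\frac1{\rho(t)}\le\frac4{3\sqrt3}.$$

*Proof.* Theorem 3.3 gives $\rho(t)\le\sqrt\eta$, where

$$\frac{1-\eta}{1+\eta}=\frac{2q}{1+q^2}\cdot\frac{1-t^2q^2}{1+t^2q^2}. \tag{3.18}$$

(i) Take $q=1/(1+2t^2)$, so that $t^2q^2=q(1-q)/2$. The right side of (3.18) exceeds $q$ because $q+q^3<2$. This means that $\eta<t^2/(1+t^2)$. For small $t$, take instead $\beta=2t^2$, which gives $\eta\le t^2-4t^4+O(t^6)$.

(ii) Theorem 3.1 gives $\rho(t)\ge t(1-49t^2)/(1+8t^2)\ge t-57t^3$. The upper bound in Theorem 3.4 was proved in any dimension, and the right side of (3.15) is at most $4t/(3\sqrt3)<0.77\,t$.

(iii) For $q=1/(2t)$, the right side of (3.18) is $3/(5t)+O(t^{-3})$. This gives the first inequality. The last one follows from $\rho\ge\rho_{\rm aff}$ by expanding (3.15) at $\phi=\pi/2$. □

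**Remark 3.3.** By part (ii), nonlinear inclusions are strictly harder than affine ones under Rockafellar's hypothesis when $t\le1/20$. This differs from the classes treated in [7]. An analogous gap between quadratic and general functions in smooth strongly convex minimization follows from the work of Drori and Taylor [15].

## 4. Conclusion

We have bounded how far any deterministic method can improve the linear estimates of [1, 2, 3, 4]. In dimension at least five, with proximal parameters bounded away from zero, the gain over the PPA stays bounded exactly when $\sum c_k^{-2}<\infty$. For a large constant parameter, the best factor differs from Rockafellar's by a term of exact order $(a/c)^3$.

The exact value of $\rho(t)$ for nonlinear operators is not determined here. Our bounds place the size of its cubic correction between $2t^3$ and $57t^3$ as $t\to0$. In infinite dimension, they place the constant in its exponent between $3/5$ and $4/(3\sqrt3)$ as $t\to\infty$. Closing these gaps, and treating randomized methods and dimensions below five, are left for future work.
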